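\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ese}{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\IDB}{\mathit{IDB}}
\newcommand{\EDB}{\mathit{EDB}}
\newcommand{\ID}{\mathit{ID}}
\newcommand{\Unf}{\mathit{Unf}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Comp}{\mathit{Comp}}
\newcommand{\UU}{\mathcal{U}_{\IDB}}
\newcommand{\Upos}{\mathcal{U}^{\mathit{pos}}_{\IDB}}
\newcommand{\FIX}{\mathcal{FIX}}
\newcommand{\FIXn}{\FIX^{\neg}_{\IDB\cup\EDB}}
\newcommand{\FIXe}{\FIX^{e}_{\UU\cup\EDB}}
\newcommand{\bb}{\tilde{b}}
\newcommand{\uu}{\tilde{u}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{A Short Correctness Proof for the Compositional Semantics\\
of Stratified U-Datalog over a Finite Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

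\begin{document}
\maketitle

\begin{abstract}
U-Datalog is a deductive database language in which derivations collect
insertions and deletions, and fail when these conflict. Bertino, Catania
and Gori extended it with stratified negation. Their main theorem states
that, over a fixed finite Herbrand Universe, unfolding turns a stratified
program into a recursion-free one that is still safe and gives every
admissible goal the same answer constraints on every extensional database.
In this paper, we give a short, self-contained proof, after correcting two
displayed formulas of the construction and making its informal notions
precise. The proof evaluates all the unfolded programs in one fixed set of
ground facts. It needs no theory of program transformations and no fixpoint
semantics for the intermediate programs.
\end{abstract}

\section{Introduction}

Logical update languages allow the rules that query a database to describe
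changes to it as well. In U-Datalog \cite{MBM} the changes are deferred: a
\emph{marking phase} computes the solutions of a goal, each with a
consistent set of updates, and an \emph{update phase} then executes them.
Since the data change while the rules do not, it is natural to give the
rules a meaning of their own. Such a \emph{compositional semantics} is
obtained by unfolding them until only extensional predicates remain in their
bodies \cite{BGLM}.

Bertino, Catania and Gori \cite{BCG} carry out this construction for programs
with stratified negation, over a fixed finite universe. They first unfold
positive literals until the results stabilize, and then replace negative
literals by first order formulas. Their main result \cite[Theorem~7]{BCG}
says that this preserves safety and the answer constraints of admissible
goals. Two features distinguish the problem from its Datalog counterpart:
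the bottom-up semantics is not ground, and a negated atom may succeed merely
because all derivations of the atom have conflicting updates.

The development in \cite{BCG} passes through a chain of equivalent programs.
It relies on the T-stable semantics of Gabbrielli, Giacobazzi and Montesi
\cite{GGM}, on Maher's transformation system for perfect models
\cite{Maher}, and on a continuity theorem for rules with first order bodies.
The proofs are deferred to a technical report.\footnote{We could consult
neither that report nor \cite{GGM}, and we know of no later proof. Our
comparison is with the argument as laid out in \cite{BCG}, from which we also
take the description of T-stability.} General results on negation do not
apply directly. The negative unfolding rule of Fioravanti, Pettorossi and
Proietti \cite{FPP} requires that local variables can be eliminated, and the
compositional semantics of Etalle and Teusink \cite{ET} corresponds to
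Kunen's semantics rather than to the stratified one.

In this paper, we dispense with the chain of equivalences. We fix the set $M$
of ground facts, with their updates, computed by the original program, and we
apply each unfolded program to $M$ just \emph{once}. After positive
unfolding, one application returns the intensional atoms of $M$. Negative
unfolding replaces conditions by conditions that are equivalent in $M$. The
final program reads only the extensional database, so one application is its
whole semantics. A single identity justifies positive unfolding, its
stabilization, the passage from constraints to ground facts, and the
evaluation of goals. Safety is a separate induction on a tree.

The ingredients have well-known origins. For definite programs, that identity
is the classical fact that unfolding composes immediate consequence operators
(see \cite{Levi}, and \cite{Antic} for an algebraic account). Freezing the
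negative facts of a model is the idea of Gelfond and Lifschitz \cite{GL}.
Unfolding positive literals and then taking Clark's completion \cite{Clark}
is the fixpoint completion of Dung and Kanchanasut \cite{DK}, which is the
closest precedent for our argument. Attaching sets to ground atoms is
familiar from database provenance \cite{GKT}. Our contribution is to combine
these ideas into a complete proof for U-Datalog. None of the cited results is
assumed.

Section~\ref{sec:ud} presents the language and the identity.
Section~\ref{sec:neg} deals with negation and ends with the main result,
Theorem~\ref{th:main}. Wherever a definition of \cite{BCG} has to be
corrected or made precise, we say so. Section~\ref{sec:concl} contains some
final remarks. Only elementary logic programming \cite{Lloyd} is needed.

\section{U-Datalog}\label{sec:ud}

\subsection{Syntax}

We fix finitely many predicates, each extensional or intensional, and a
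finite nonempty Herbrand Universe $\HH$ containing all the constants in use.
An \emph{update atom} is an extensional atom prefixed by $+$ or $-$. A set of
ground update atoms is \emph{consistent} if it contains no pair $+A,-A$. A
\emph{rule} has the form
\[
L_0\leftarrow \bb,\uu,L_1,\dots,L_n ,
\]
where the $L_i$ are literals, $\bb$ is a conjunction of equalities and
inequalities, and $\uu$ is a finite set of update atoms. The arguments of
atoms are variables, and constants enter through $\bb$. A \emph{valuation}
$\theta$ maps variables to $\HH$. The constraint $\bb,\uu$ is
\emph{solvable} if some $\theta$ satisfies $\bb$ and makes $\uu\theta$
consistent.

A \emph{program} $\IDB$ is a finite set of rules with intensional atoms as
heads and no inequalities. A \emph{constrained literal} is a rule with $n=0$.
An \emph{extensional database} $\EDB$ is a set of ground extensional atoms
$e(\tilde a)$, also regarded as constrained literals
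$e(\tilde X)\leftarrow\tilde X=\tilde a$. A \emph{goal} $G$ has the form of
the body of a program rule. We treat it as a rule with head
$\pr{ans}(\tilde X)$, where $\pr{ans}$ is new and $\tilde X$ lists the
variables of $G$.

In \cite{BCG}, safety is defined in words, in terms of the rules used to
evaluate a goal and of the variables bound by its constants. We formalize it
as follows. A set of equalities \emph{links} two terms if they are related by
the equivalence relation that it generates.

\begin{defi}\label{def:safe}
An \emph{expansion} of $G$ in a program $P$ is a finite tree whose root is
$G$ and whose other nodes are renamed apart rules of $P$. A node has one
child for each positive intensional atom $p(\tilde X)$ in its body. This
child has a head $p(\tilde Y)$, and the edge carries the equalities
$\tilde X=\tilde Y$. The constraints of the tree must be jointly solvable.

A variable of a node is \emph{critical} if it occurs in the head, in an
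update atom or in a negative literal. It is \emph{restricted} if the
equalities of the node link it to a constant or to an argument of a positive
body atom of the node. It is \emph{bound by $G$} if the equalities of the
tree link it to a constant of $G$. We say that $G$ is \emph{admissible} for
$P$, or that $P$ is \emph{safe through query invocation} for $G$, if in every
expansion each critical variable is restricted or bound by $G$.
\hfill$\Box$
\end{defi}

\begin{ese}\label{ex:prog}
We use the following variant of the running example of \cite{BCG}:
\[
\begin{array}{l}
\pr{reach}(X,Y)\leftarrow -\pr{on}(Y),\ \pr{edge}(X,Y)\\
\pr{reach}(X,Y)\leftarrow -\pr{on}(Z),\ \pr{edge}(X,Z),\ \pr{reach}(Z,Y)\\
\pr{hub}(X)\leftarrow +\pr{on}(X),\ \pr{reach}(X,Y)\\
\pr{idle}(X)\leftarrow -\pr{on}(X),\ \neg\pr{hub}(X).
\end{array}
\]
Predicate $\pr{reach}$ follows a walk and switches off every node it enters,
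while $\pr{hub}$ also switches on the starting node. The goal
$\leftarrow X=b,\pr{idle}(X)$ is admissible, whereas
$\leftarrow\pr{idle}(X)$ is not. \hfill$\Diamond$
\end{ese}

\subsection{Semantics}

Both the marking phase and the compositional semantics are built on the
following operator.

\begin{defi}\label{def:unf}
Let $P$ and $Q$ be sets of rules. Take a rule
$L_0\leftarrow\bb,\uu,L_1(\tilde X_1),\dots,L_n(\tilde X_n)$ of $P$ and rules
$L_i(\tilde Y_i)\leftarrow\bb_i,\uu_i,\tilde B_i$ of $Q$ ($i=1,\dots,n$), all
renamed apart, and form
\[
L_0\leftarrow \bb\wedge\bigwedge_i(\bb_i\wedge\tilde X_i=\tilde Y_i),\ \
\uu\cup\bigcup_i\uu_i,\ \ \tilde B_1,\dots,\tilde B_n .
\]
$\Unf_P(Q)$ consists of the rules so formed whose constraint is solvable.
\hfill$\Box$
\end{defi}

For a set $I$ of constrained literals, $\Unf_P(I)$ is the bottom-up operator
$T^{\neg}_P(I)$ of \cite{BCG}, and the \emph{answer constraints} of $G$ in
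$I$ are the elements of $\Unf_G(I)$. We study these objects through their
ground instances.

\begin{defi}\label{def:fact}
A \emph{fact} is a pair $(L,U)$, where $L$ is a ground literal and $U$ is a
consistent set of ground update atoms. A rule
$L_0\leftarrow\bb,\uu,L_1,\dots,L_n$ \emph{produces} $(L_0\theta,U)$ from a
set $J$ of facts if $\theta$ satisfies $\bb$ and there are facts
$(L_i\theta,U_i)\in J$ ($i=1,\dots,n$) such that
\[
U=\uu\theta\cup U_1\cup\dots\cup U_n \quad\text{is consistent.}
\]
For a rule or a set of rules $R$, we write $R(J)$ for the set of facts that
$R$ produces from $J$. If $I$ consists of constrained literals, then $I(J)$
does not depend on $J$. We call it the set \emph{denoted} by $I$ and write it
$[I]$. \hfill$\Box$
\end{defi}

There are finitely many facts, and $R(J)$ is monotone in $J$. As usual,
answer constraints are compared up to equivalence: two of them are \emph{the
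same} if they denote the same facts, that is, the same bindings with the same
updates.

\begin{theorem}\label{th:unf}
For all sets of rules $P,Q$ and every set of facts $J$,
\[
\Unf_P(Q)(J)=P(Q(J)).
\]
In particular, $[\Unf_P(I)]=P([I])$ for every set $I$ of constrained
literals.\footnote{In \cite{BCG}, computed constraints are projected onto the
head and update variables, and redundant constrained literals are discarded.
Neither operation changes $[I]$. By this identity, neither changes what later
steps denote.}
\end{theorem}

\begin{proof}
Choose rules as in Definition~\ref{def:unf}. They share no variables, so a
valuation satisfying the equalities and inequalities of the combined rule
amounts to valuations $\theta,\theta_1,\dots,\theta_n$ satisfying
$\bb,\bb_1,\dots,\bb_n$, with $\tilde X_i\theta=\tilde Y_i\theta_i$. Choose a
fact of $J$ for each literal of $\tilde B_i\theta_i$, and let $U_i$ be the
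union of $\uu_i\theta_i$ with the update sets of these facts. Put
$U=\uu\theta\cup U_1\cup\dots\cup U_n$. The facts on both sides arise from
such choices. On the left, a choice yields $(L_0\theta,U)$ exactly when $U$
is consistent, in which case the solvability test is passed as well. On the
right, it does so exactly when $U$ and all the $U_i$ are consistent. The two
conditions agree, because a subset of a consistent set is consistent.
\end{proof}

\section{Negation in U-Datalog}\label{sec:neg}

From now on, $\IDB$ is a stratified program and $\EDB$ is an arbitrary
extensional database.

\begin{defi}
A \emph{stratification} of $\IDB$ gives each predicate a \emph{level} in
$\{1,\dots,k\}$, the extensional ones having level $1$. In each rule,
positive body literals must have level at most that of the head, and negative
ones a strictly smaller level. The level of a rule is that of its head. The
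\emph{stratum} $P_i$ is the possibly empty set of rules of level $i$.
\hfill$\Box$
\end{defi}

Negation has to detect conflicts between updates. Let $\Con(\uu)$ be the
conjunction of the formulas $\neg(\tilde X=\tilde Y)$ over all pairs
$+e(\tilde X),-e(\tilde Y)$ in $\uu$. Thus $\theta$ satisfies $\Con(\uu)$ if
and only if $\uu\theta$ is consistent.

\subsection{The marking phase semantics}

Let $p(\tilde V_j)\leftarrow\bb_j,\uu_j$ be the constrained atoms for $p$ in
$I$, and let $\tilde W_j$ list the variables of the $j$-th one. To
\emph{complement} $p$ is to form the constrained literals
$\neg p(\tilde X)\leftarrow c$, where $c$ ranges over the disjuncts of a
quantifier-free disjunctive normal form, over $\HH$, of
\[
\neg\bigvee_j\exists\tilde W_j\,
\bigl(\tilde X=\tilde V_j\wedge\bb_j\wedge\Con(\uu_j)\bigr).
\]
These denote exactly the facts $(\neg p(\tilde a),\emptyset)$ such that $[I]$
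contains no fact $(p(\tilde a),U)$. We write $\Comp_i(I)$ for the result of
complementing all predicates of level $i$.\footnote{This is Definition~6 of
\cite{BCG}, read as in the discussion and the example that accompany it: only
the predicates of the current stratum are complemented, and all the
alternative ways of making the updates consistent are negated.}

\begin{defi}\label{def:fix}
Let $I_0=\EDB$ and, for $i=1,\dots,k$, let
\[
I_i'=T^{\neg}_{P_i\cup I_{i-1}}\uparrow\omega,\qquad
I_i=I_i'\cup\Comp_i(I_i').
\]
The \emph{bottom-up semantics} is $\FIXn=I_k$. \hfill$\Box$
\end{defi}

Put $M=[\FIXn]$ and $E=\{(A,\emptyset)\mid A\in\EDB\}$. Let $N$ be the set of
positive intensional facts of $M$, and let $K=M\setminus N$. The next theorem
contains all that we need to know about $M$.

\begin{theorem}\label{th:model}
\textup{(a)} $K$ consists of $E$ and of the facts $(\neg A,\emptyset)$ such
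that $M$ contains no fact $(A,U)$.

\textup{(b)} $M$ is the least set $J$ of facts with $K\subseteq J$ and
$\IDB(J)\subseteq J$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:unf},
$[T^{\neg}_{P_i\cup I_{i-1}}(I)]=P_i([I])\cup[I_{i-1}]$. Hence step $i$ of
Definition~\ref{def:fix} first closes $[I_{i-1}]$ under $P_i$, which adds
only positive intensional facts of level $i$. It then adds
$(\neg A,\emptyset)$ for each ground atom $A$ of level $i$ that has no fact.
Later steps add only facts of higher level. This proves (a).

The rules of $P_i$ read positive facts of level at most $i$ and negative
facts of level below $i$. All such facts of $M$ are in $[I_i']$, so
$P_i(M)=P_i([I_i'])\subseteq M$. Thus $\IDB(M)\subseteq M$. Finally, each fact
of $N$ was produced by a rule of $\IDB$ from facts obtained earlier. By
induction on the computation, it lies in every $J$ as in (b).
\end{proof}

\subsection{Compositional semantics}

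The program $\UU$ is constructed in two steps, neither of which depends on
$\EDB$. We show that the result of each step produces exactly $N$ from $M$.

\subsubsection{Unfolding of positive literals}

Call a literal \emph{open} if it is negative or extensional. Let $\ID$ be the
set of rules $L(\tilde X)\leftarrow L(\tilde X)$ with $L$ open and $\tilde X$
a list of distinct variables, and let $\ID_{\EDB}$ consist of those with $L$
positive. An \emph{input} is a set of facts $(L,\emptyset)$ with $L$ open.
In other words, it is a database in which negative literals count as
extensional. Unfolding stops when one more round changes no result on any
input.

\begin{defi}\label{def:pos}
Let $Q_0=\emptyset$ and $Q_{n+1}=\Unf_{\IDB}(Q_n\cup\ID)$. An index $n$ is
\emph{T-stable} if $Q_{n+1}(J)=Q_n(J)$ for every input $J$. We put
$\Upos=Q_n$, where $n$ is any T-stable index. \hfill$\Box$
\end{defi}

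By induction on $n$, the set $Q_n$ is finite up to renaming, its body
literals are open, and each negative body literal has a lower level than the
head of its rule.

\begin{theorem}\label{th:pos}
A T-stable index exists and can be computed. Whichever one is chosen,
$\Upos(M)=N$.
\end{theorem}

\begin{proof}
For an input $J$ we have $\ID(J)=J$, so Theorem~\ref{th:unf} gives
\[
Q_{n+1}(J)=\IDB\bigl(Q_n(J)\cup J\bigr).
\]
Thus the sets $Q_n(J)$ are the iterates, from $\emptyset$, of the monotone
map $S\mapsto\IDB(S\cup J)$. It follows that the total number of facts is a
T-stable index, and that for every T-stable $n$ the set $Q_n(J)\cup J$ is the
least set containing $J$ and closed under $\IDB$. By Theorem~\ref{th:model},
$K$ is an input and this least set for $J=K$ is $M$. As $Q_n$ produces only
positive intensional facts, $Q_n(K)=N$. As its body literals are open,
$Q_n(M)=Q_n(K)$.
\end{proof}

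\begin{ese}
Stability must take updates into account. In Example~\ref{ex:prog}, let
$\HH=\{a,b\}$. Walks of length at most two give all the bindings for
$\pr{reach}$. However, on the database $\{\pr{edge}(a,b),\pr{edge}(b,a)\}$,
the fact $(\pr{reach}(a,b),\{-\pr{on}(a),-\pr{on}(b)\})$ needs a walk of
length three. Hence $2$ is not T-stable. \hfill$\Diamond$
\end{ese}

\subsubsection{Unfolding of negative literals}

An \emph{extended rule} has the form
$A_0\leftarrow\bb,\uu,\tilde A\diamond F$, where $\tilde A$ is a conjunction
of atoms and $F$ is a first order formula. An omitted $F$ stands for
\emph{true}. In all the extended rules that we need, \emph{$\tilde A$ and $F$
mention only extensional predicates and equality}. The formula $F$ is
evaluated in $\EDB$: quantifiers range over $\HH$, and atoms outside $\EDB$
are false. Definition~\ref{def:fact} applies with the additional condition
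$\EDB\models F\theta$. Definition~\ref{def:safe} applies with the free
variables of $F$ counted as critical, and with $\tilde A$ as the positive
body atoms.

The bottom-up operator for extended rules \cite[Definitions~8 and~9]{BCG}
resolves $\tilde A$ as in Definition~\ref{def:unf} and adds equalities giving
values to the free variables of $F$. It keeps the result if the constraint is
solvable and $F$ is true for these values. For a set $R$ of our extended
rules with intensional heads, no body mentions a derived atom. The least
fixpoint $\FIX^e_{R\cup\EDB}$ therefore consists of $\EDB$ and of the results
of one application of $R$, so that
\begin{equation}\label{eq:fixe}
[\FIX^e_{R\cup\EDB}]=E\cup R(E).
\end{equation}
If a goal contains negative literals, they are resolved against the
complements of this fixpoint.

For a finite set $R$ of extended rules and a predicate $q$, put
\[
D^R_q(\tilde Z)\ =\ \bigvee\ \exists\tilde W\,
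\bigl(\tilde Z=\tilde V\wedge\bb\wedge\Con(\uu)\wedge\tilde A\wedge F\bigr).
\]
The disjunction ranges over the rules
$q(\tilde V)\leftarrow\bb,\uu,\tilde A\diamond F$ of $R$, renamed apart from
$\tilde Z$, and $\tilde W$ lists the free variables of the rule. An empty
disjunction is false. The positive extensional facts of $M$ are those of $E$,
and they carry no updates. So the formula spells out
Definition~\ref{def:fact}:
\begin{equation}\label{eq:D}
\EDB\models D^R_q(\tilde a)\quad\Longleftrightarrow\quad
(q(\tilde a),U)\in R(M)\text{ for some }U.
\end{equation}

\begin{defi}\label{def:neg}
Let $R_0=\ID_{\EDB}$. For $i=1,\dots,k$, associate with each rule
\[
r:\quad A_0\leftarrow\bb,\uu,\tilde A,
\neg q_1(\tilde Z_1),\dots,\neg q_m(\tilde Z_m)
\]
of level $i$ in $\Upos$ the extended rule
$\bar r: A_0\leftarrow\bb,\uu,\tilde A\diamond F$, where $F$ is a prenex
disjunctive normal form, with no new free variables, of
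\[
\neg D^{R_{i-1}}_{q_1}(\tilde Z_1)\wedge\dots\wedge
\neg D^{R_{i-1}}_{q_m}(\tilde Z_m).
\]
Let $F^{c}$ be obtained from $F$ by keeping only the equalities and
inequalities in each disjunct. Let $\overline P_i$ be the set of those
$\bar r$ for which $\bb\wedge\Con(\uu)\wedge F^{c}$ is satisfiable in $\HH$,
and let $R_i=R_{i-1}\cup\overline P_i$. The \emph{compositional semantics} is
$\UU=\overline P_1\cup\dots\cup\overline P_k$. \hfill$\Box$
\end{defi}

These are Definitions~11 and~12 of \cite{BCG}, with two displayed formulas
corrected to agree with the text that introduces them. First, Definition~11
prints one negation in front of the whole conjunction. Taken literally, this
would let $p(X)\leftarrow d(X),\neg e(X),\neg f(X)$ derive $p(a)$ from
$\{d(a),e(a)\}$. Second, Definition~12 prints only $\overline P_{i-1}$ in
place of all the lower strata. The negation of an intensional atom defined
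two strata below would then always succeed. The theorem is false without
these corrections.

\begin{theorem}\label{th:neg}
$\bar r(M)=r(M)$ for every $r\in\Upos$. Consequently, $\UU(M)=N$.
\end{theorem}

\begin{proof}
Since $F$ implies $F^c$, a rule $\bar r$ rejected by the satisfiability test
produces no fact. So the second claim follows from the first and
Theorem~\ref{th:pos}.

We prove the first claim by induction on the level $i$ of $r$. Let $\neg q$
occur in $r$, so that $q$ has level below $i$. Then $R_{i-1}(M)$ and $M$ have
the same positive facts for $q$. If $q$ is extensional, this holds because
its only rule is the identity. Otherwise it follows from the induction
hypothesis and Theorem~\ref{th:pos}. By \eqref{eq:D} and
Theorem~\ref{th:model}(a),
\[
\EDB\models\neg D^{R_{i-1}}_q(\tilde a)\quad\Longleftrightarrow\quad
(\neg q(\tilde a),\emptyset)\in M .
\]
Hence $F\theta$ is true exactly when every negative literal of $r\theta$ has
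a fact in $M$. Such facts carry no updates, and $r$ and $\bar r$ are
otherwise identical. They therefore produce the same facts.
\end{proof}

It remains to deal with safety. This also lets us compare answer constraints
one by one, and not just through the set of facts that they denote together.

\begin{theorem}\label{th:safe}
Let $G$ be admissible for $\IDB$. Then \textup{(a)} $G$ is admissible for
$\UU$, and \textup{(b)} each answer constraint of $G$ in $\FIXn$ or in
$\FIXe$ denotes exactly one fact.
\end{theorem}

\begin{proof}
Consider an expansion of $G$ in any program for which $G$ is admissible, and
let $\sigma$ be the subtree rooted at one of its nodes. We claim:
\begin{quote}
$(*)$ Each critical variable of a node of $\sigma$ is bound by $G$, or is
linked by the equalities of $\sigma$ to a constant or to an argument of a
positive extensional body atom in $\sigma$.
\end{quote}
By induction on the height of $\sigma$, it suffices to consider a critical
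variable $X$ of its root that is not bound by $G$. Then $X$ is restricted.
The claim is immediate unless $X$ is linked to an argument of a positive
intensional body atom. In that case the corresponding edge links $X$ to a
head variable of a child. This variable is critical, and the induction
hypothesis applies.

(a) By induction on $n$, each rule of $Q_n$ comes from a tree of rules of
$\IDB$, built as in Definition~\ref{def:safe}, by keeping the head of the
root and collecting all equalities, updates and open
literals.\footnote{Unfolding with $\ID$ replaces $L(\tilde X)$ by
$\tilde X=\tilde Y,L(\tilde Y)$, with $\tilde Y$ fresh. We identify
$\tilde Y$ with $\tilde X$, which affects neither solvability nor linking.}
An expansion of $G$ in $\UU$ consists of $G$ and of leaves
$\bar r_1,\dots,\bar r_s$. Replace each $\bar r_j$ by the tree $\sigma_j$
from which $r_j$ comes. This gives an expansion of $G$ in $\IDB$ with the
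same constraints, so the variables of $G$ satisfy
Definition~\ref{def:safe}. Each critical variable of $\bar r_j$ is critical
in a node of $\sigma_j$, since the free variables of $F$ come from negative
literals. Moreover, $\bar r_j$ contains all the equalities and positive
extensional body atoms of $\sigma_j$. By $(*)$, such a variable is restricted
in $\bar r_j$ or bound by $G$.

(b) Trace an answer constraint back through the bottom-up computation. Before
projection, it consists of the constraints of an expansion of $G$ in $\IDB$
or in $\UU$, of equalities linking the arguments of all its positive
extensional body atoms to constants, and of further constraints due to
negation, which contain no updates. By (a), we can apply $(*)$ to the whole
tree in both cases. Hence each variable of $G$ or of an update atom is linked
to a constant. Being solvable, the answer denotes exactly one fact.
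\end{proof}

We can now prove Theorem~7 of \cite{BCG}.

\begin{theorem}\label{th:main}
Let $\HH$ be finite and nonempty, let $\IDB$ be stratified, and let $\UU$ be
as in Definition~\ref{def:neg}. For every extensional database $\EDB$ and
every goal $G$ over $\HH$, the answer constraints of $G$ in $\FIXn$ and those
in $\FIXe$ denote the same set of facts. If $G$ is admissible for $\IDB$,
then $\UU$ is safe through query invocation for $G$, and the two sets of
answer constraints are the same.
\end{theorem}

\begin{proof}
The bodies of $\UU$ are extensional, so $\UU(E)=\UU(M)$. By \eqref{eq:fixe}
and Theorem~\ref{th:neg},
\[
[\FIXe]=E\cup\UU(M)=E\cup N .
\]
This is the positive part of $M$. By Theorem~\ref{th:model}(a),
complementing it gives the negative part. By Theorem~\ref{th:unf}, both sets
of answer constraints therefore denote $G(M)$. If $G$ is admissible, safety
is Theorem~\ref{th:safe}(a). By Theorem~\ref{th:safe}(b), each answer on one
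side denotes a single fact of $G(M)$, and some answer on the other side
denotes exactly that fact.
\end{proof}

\begin{ese}
In Example~\ref{ex:prog}, the formula $D_{\pr{hub}}(X)$ has one disjunct for
each length of walk that has been unfolded. The first is equivalent to
$\exists Y\,(X\neq Y\wedge\pr{edge}(X,Y))$, the inequality coming from
$\Con$, and all the others imply it. Up to equivalence, the last rule becomes
\[
\pr{idle}(X)\leftarrow-\pr{on}(X)\ \diamond\
\forall Y\,\bigl(X=Y\vee\neg\pr{edge}(X,Y)\bigr).
\]
On $\{\pr{edge}(a,b),\pr{edge}(b,b)\}$, the goal
$\leftarrow X=b,\pr{idle}(X)$ succeeds with the update $-\pr{on}(b)$. It does
so in the original program too, since every derivation of $\pr{hub}(b)$
requires both $+\pr{on}(b)$ and $-\pr{on}(b)$. \hfill$\Diamond$
\end{ese}

\section{Concluding remarks}\label{sec:concl}

We have proved the correctness of the compositional semantics of stratified
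U-Datalog over a fixed finite universe by evaluating each step of its
construction in one set of facts. Conflicts between updates enter the
argument in two ways only: consistency is inherited by subsets, and it is
expressed by a first order formula. Since the properties of $M$ in
Theorem~\ref{th:model} do not mention levels, the proof also applies when
$\FIXn$ and $\UU$ are built from different stratifications. In particular, it
shows that $M$ does not depend on the stratification. We have not tried to
keep $\UU$ small, and the T-stable index exhibited in Theorem~\ref{th:pos}
can be much larger than necessary.

\end{document}
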